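# Finitely Exchangeable Sequence Models Learn Exactly the Online Learnable Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchangeability is what allows an autoregressive model to be read as a Bayesian statistician, but a trained model can be exchangeable only within a finite context window. We determine what such models can learn. We consider concepts that give each covariate one of finitely many labels, and models that are exactly exchangeable given the covariates, with no limit on computation. Such models learn a concept class, uniformly over i.i.d. covariate distributions, if and only if the class has finite Littlestone dimension. For each such class, when the window equals the sequence length $T$, the minimax log loss is $r\log T+O(1)$ for an integer $r$. Up to a constant, this is also the minimax loss of unrestricted models against adversarial covariates. The main step turns any class of finite Littlestone dimension into an exactly exchangeable model by means of a signed prior. In general no true prior can replace it. For lines in the plane over $\overline{\mathbb F}_2$, a model with window $T$ loses at most $\log(T^2+T+1)$, while every infinitely exchangeable model is, in the worst case, no better than a coin flip.

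## 1 Introduction

An agent interviewing a patient should reach the same beliefs whichever question it asked first. For an autoregressive model, the strong form of this requirement is exchangeability: the joint probability of the answers does not depend on the order of the question–answer pairs.

Ye and Namkoong [1] argue that this property lets a pre-trained model quantify uncertainty about a latent concept. If it holds at every length, De Finetti's theorem supplies a prior, and the model inherits the guarantees of a Bayesian. They note that an actual model can be exchangeable only up to a finite length, and they leave the consequences open. Mittal et al. [2] later showed that the proposed attention masks do not ensure exchangeability, and called for new architectures. Before designing one, we should know what it could achieve.

> *Which latent concepts can be learned in context by a model that is exactly exchangeable within its context window?*

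One might expect the answer to be the concepts that some prior can learn, since finite exchangeability is usually treated as an approximation to infinite exchangeability. When there are covariates and their distribution is unknown, this is false. For concepts with finitely many labels, and ignoring computation, we prove the following.

> *Finitely exchangeable models learn from i.i.d. covariates exactly those classes that unrestricted models learn from adversarial covariates. Some of these classes cannot be learned by any prior.*

The central result is a construction (Theorem 1). For any binary class of Littlestone dimension $d$ and any window $N>d$, it gives an exactly exchangeable model with two properties. Within the window, every dataset consistent with the class has probability at least $N^{-O(d)}$, and every other dataset has probability zero.

A matching lower bound determines the minimax loss of each such class up to an additive constant (Theorem 3). For graphs of polynomials we also determine, up to constants, how the loss grows with the window (Theorem 4). The table gives the minimax log loss on $T$ i.i.d. examples for two simple classes.

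| Requirement on the model | Thresholds on $\mathbb Q$ | Lines in $\overline{\mathbb F}_2^{\,2}$ |
|---|---|---|
| Predictions ignore the order of the context | $O(\log^2T)$ | $O(\log T)$ |
| Exchangeable up to length $T$ | $T\log 2$ | $O(\log T)$ |
| Exchangeable at all lengths | $T\log2$ | $T\log 2$ |

The predictive view of Bayesian inference has a long history [3, 4], and the consistency requirement studied here also arises for neural processes [5]. Classical finite De Finetti theorems approximate the marginals of a finitely exchangeable law by a mixture [6], or represent the law exactly by a signed mixture [7]. With covariates, our models are Sherali–Adams pseudo-distributions [8], also called no-signalling models, whose representation by signed measures is known [9]. These results start from a given model. They do not say when a model with small loss exists.

The closest work in learning theory concerns true priors. Alon, Moran, Schefler and Yehudayoff [10], building on [11], show that a binary class admits priors giving inverse-polynomial mass to all consistent datasets exactly when it is learnable under pure differential privacy. Feldman and Xiao [12] separate that condition from finite Littlestone dimension using lines over finite fields, and we borrow their example. Livni and Moran [13] show that PAC-Bayes bounds fail for thresholds.

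For unrestricted models, the adversarial minimax loss is the logarithm of a contextual Shtarkov sum [14]. For binary concepts this sum is Bhaskar's thicket shatter function, whose growth exponent is known to be an integer [15]. Our construction uses Shelah's local ranks [16] and Littlestone's optimal predictor [17]. Using that predictor as the representative of a subclass resembles the irreducible classes of Ghazi et al. [18]. To our knowledge, the construction, the matching bound for exchangeable models and the dependence on the window are new.

## 2 Preliminaries

Covariates lie in a countable set $\mathcal X$, and labels lie in a set $\mathcal Y$ of finite size $K\ge2$. Logarithms are natural.

### 2.1 Finite exchangeability

A sequence model specifies one-step probabilities, and hence joint probabilities
$$\hat p(y_{1:t}\mid x_{1:t})=\prod_{i=1}^t\hat p(y_i\mid x_{1:i},y_{1:i-1}).$$

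**Definition.** For $N\in\mathbb N\cup\{\infty\}$, the model is *$N$-exchangeable* if, for every finite $t\le N$, this probability is invariant under permutations of the pairs $(x_i,y_i)$. We call $N$ the window.

If covariates are drawn i.i.d. as in [1], from a distribution with full support, this says precisely that the first $N$ generated pairs are exchangeable. Any prior over conditional laws of $y$ given $x$ yields an $\infty$-exchangeable model.

Within the window, any pair can be moved to the end and its label summed out. What remains is the probability of the other pairs. In particular,
$$\text{deleting and reordering pairs never decreases the joint probability.}\tag{1}$$

### 2.2 Concept classes and their ranks

Fix a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A *dataset* $\alpha$ is a finite set of pairs $(x,y)$ with distinct covariates. For $V\subseteq\mathcal H$, let $V_\alpha$ be the set of concepts in $V$ that agree with $\alpha$. A dataset or sequence is *realizable* if some $h\in\mathcal H$ agrees with it.

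A *comb of length $k$* consists of distinct covariates $x_1,\dots,x_k$ and labels $a_i\ne a_i'$. It has $k+1$ *branches*. They are the spine $\{(x_1,a_1),\dots,(x_k,a_k)\}$ and the $k$ teeth
$$\{(x_1,a_1),\dots,(x_{i-1},a_{i-1}),(x_i,a_i')\},\qquad 1\le i\le k.$$

Set $\mathrm{rk}_k(\emptyset)=-1$, and $\mathrm{rk}_k(V)\ge0$ for nonempty $V$. For $j\ge 0$, declare $\mathrm{rk}_k(V)\ge j+1$ if some comb of length $k$ has $\mathrm{rk}_k(V_\tau)\ge j$ for every branch $\tau$. Induction on $j$ shows that the rank cannot increase when we shrink $V$, restrict the covariate space, or increase $k$. Write
$$d=\mathrm{rk}_1(\mathcal H),\qquad r=\min_{k\ge1}\mathrm{rk}_k(\mathcal H)\le d .$$

The number $d$ is the Littlestone dimension, the optimal number of mistakes in online prediction [17, 19]. The number $r$ is a version of Shelah's local rank.

### 2.3 Minimax losses

Let $\ell(\hat p,h,x_{1:T})=-\log\hat p(h(x_1),\dots,h(x_T)\mid x_{1:T})$ be the sequence prediction loss. For $T\le N$, define
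$$
\begin{aligned}
R^{\rm iid}_{T,N}&=\inf_{\hat p\ N\text{-exchangeable}}\ \sup_{h\in\mathcal H,\,P}\ \mathbb E_{X_{1:T}\sim P^T}\,\ell(\hat p,h,X_{1:T}),\\
R^{\rm adv}_{T,N}&=\inf_{\hat p\ N\text{-exchangeable}}\ \sup_{h\in\mathcal H,\,x_{1:T}}\ \ell(\hat p,h,x_{1:T}),\\
R^{\rm free}_{T}&=\inf_{\text{all }\hat p}\ \sup_{h\in\mathcal H,\,x_{1:T}}\ \ell(\hat p,h,x_{1:T}).
\end{aligned}
$$
Here $P$ ranges over all distributions on $\mathcal X$. Both $R^{\rm iid}_{T,N}$ and $R^{\rm free}_T$ are at most $R^{\rm adv}_{T,N}$. Uniform guessing gives $R^{\rm adv}_{T,N}\le T\log K$.

We say that finitely exchangeable models *learn* $\mathcal H$ if $R^{\rm iid}_{T,T}=o(T)$.

## 3 Exchangeable modeling without a prior

An optimal online learner can base its updates on its past mistakes, which depend on the order of the data. Our main result shows that dependence on order can be removed entirely, even from the joint likelihood.

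**Theorem 1.** *Let $k,N\ge1$ and $m\geq 0$ be integers with $\mathrm{rk}_k(\mathcal H)\le m$. Set*
$$L=\max\{N,(m+1)k\},\qquad M=2K^{k-1}\big(K^k(m+3)L\big)^m .$$
*There is an $N$-exchangeable model such that, for every sequence of length $t\le N$,*
$$\hat p(y_{1:t}\mid x_{1:t})\ \begin{cases}\ge 1/M&\text{if the sequence is realizable,}\\ =0&\text{otherwise.}\end{cases}$$
*In particular, if $d<N$, one may take $M=2\big(K(d+3)N\big)^d$.*

The proof is in Appendix A. The bound does not involve the size of $\mathcal H$ or of $\mathcal X$.

To see the idea, let $\mathcal H$ consist of the indicators of $n\gg N$ single points. Put mass $1$ on each concept and the *negative* mass $N+1-n$ on the all-zero function. The total mass is only $N+1$. Observing $t\le N$ zeros leaves mass $N+1-t>0$, so the negative mass never shows within the window.

For a general class, we give each candidate function a level and a short certificate. The certificate excludes every other candidate of the same or higher level. We then prescribe the masses of the certificates, and a triangular linear system determines the masses of the functions. These can be large and of either sign.

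After some splitting, the event defined by a short dataset either has lower level or differs from a certificate by a few events of lower level. If the prescribed masses grow fast enough with the level, these corrections cannot make its mass negative.

### 3.1 Case study: lines in a plane

Let $\mathcal X$ be the plane over a countable field, and let $\mathcal H$ consist of the indicators of lines. For a dataset with positive points $A$ and negative points $B$, define
$$
w(A,B)=\begin{cases}
N^2+N+1-(N+1)|B|+\sum_{\text{lines }\lambda}(|\lambda\cap B|-1)_+ & A=\emptyset,\\
N+1-\#\{\text{lines through }x\text{ that meet }B\}&A=\{x\},\\
\mathbf 1\{\text{some line contains }A\text{ and misses }B\}&|A|\ge2 .
\end{cases}
$$

In each case, direct substitution gives $w(A,B)=w(A\cup\{x'\},B)+w(A,B\cup\{x'\})$ for a new point $x'$. When $|A|+|B|\le N$, the weight is nonnegative, and it is at least $1$ on realizable data. Dividing by $N^2+N+1$ therefore gives an $N$-exchangeable model with loss at most $\log(N^2+N+1)$.

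The formula counts consistent lines as though the plane were a projective plane of order $N$, whatever its true size.

### 3.2 Noisy answers and misspecification

The labels need not be observed. Let the observable answers be $z_t$, in any space, and let $\hat b(z_{1:t}\mid x_{1:t},y_{1:t})$ be an $N$-exchangeable model for their densities, with covariates $(x,y)$. For example, $\hat b$ could be a Bayesian linear regression with separate coefficients for each label.

**Corollary 2.** *With $\hat p$ and $M$ from Theorem 1, the model*
$$\hat q(z_{1:t}\mid x_{1:t})=\sum_{y_{1:t}}\hat p(y_{1:t}\mid x_{1:t})\,\hat b(z_{1:t}\mid x_{1:t},y_{1:t})$$
*is $N$-exchangeable. On every sequence of length $t\le N$,*
$$-\log\hat q(z_{1:t}\mid x_{1:t})\le\min_{h\in\mathcal H}\big[-\log\hat b(z_{1:t}\mid x_{1:t},h(x_1),\dots,h(x_t))\big]+\log M .$$

*Proof.* Integrating out $z_t$ and then summing over $y_t$ gives the same formula at length $t-1$, so $\hat q$ is a sequence model. Both factors are permutation invariant. For the inequality, keep the single term with $y_i=h(x_i)$ for all $i$. ∎

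The robustness theorem of [1] is asymptotic, and assumes infinite exchangeability and a finite-dimensional prior. Corollary 2 gives logarithmic regret on individual sequences, without a prior over concepts.

## 4 What exchangeable models learn in context

An exchangeable model gives i.i.d. data the same likelihood as any rearrangement of that data. It therefore gains nothing from random arrival order, and effectively faces an adversary. By Theorem 1, this is its only handicap.

**Theorem 3.** *Let $1\le T\le N<\infty$.*

*(a) If $d<\infty$, there is a constant $C$, depending only on $\mathcal H$ and $K$, such that*
$$r\log\frac{T+1}{r}\ \le\ \min\{R^{\rm iid}_{T,N},R^{\rm free}_T\}\ \le\ R^{\rm adv}_{T,N}\ \le\ r\log N+C,$$
*where the left side is $0$ if $r=0$. Hence $R^{\rm iid}_{T,T}$, $R^{\rm adv}_{T,T}$ and $R^{\rm free}_T$ all equal $r\log T+O(1)$.*

*(b) If $d=\infty$, all three losses are at least $T\log2$, with equality when $K=2$.*

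*Consequently, finitely exchangeable models learn $\mathcal H$ if and only if $d<\infty$.*

The upper bound is Theorem 1 with $k$ chosen so that $\mathrm{rk}_k(\mathcal H)=r$. The lower bounds are proved in Appendix B. Those for $R^{\rm iid}$ average over explicit random tasks $(h,P)$, so they also apply to the pre-training loss on those task distributions.

Part (b) measures the gap between masking and exchangeability identified in [2]. The thresholds $\mathbf 1\{x\le\theta\}$ on $\mathbb Q$ have $d=\infty$, so no exchangeable model improves on a fair coin in the worst case.

Now consider the rule that predicts $1$ exactly when $x$ is at most the largest positive example so far. It ignores the order of its context, and after $t$ i.i.d. examples it errs with probability at most $1/(t+1)$. Giving its prediction probability $1-1/(t+2)$ yields total expected loss $O(\log^2T)$.

## 5 Length generalization

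The upper bound in Theorem 3 grows with the window even when the evaluation length $T$ is fixed. For some classes this is unavoidable. Let $\mathcal X=\overline{\mathbb F}_2^{\,2}$, and let $\mathcal H_D$ consist of the indicators of graphs of polynomials of degree less than $D$.

**Theorem 4.** *Let $D\ge2$ and $\mathcal H=\mathcal H_D$. For every finite $N\ge\max\{T,(16D)^4\}$,*
$$\min\Big\{T\log\tfrac43,\ \tfrac D{12}\log N\Big\}-\log2\ \le\ R^{\rm iid}_{T,N}\ \le\ R^{\rm adv}_{T,N}\ \le\ \min\{T\log2,\ 2D\log N\}.$$
*Moreover, $R^{\rm iid}_{T,\infty}=T\log2$ for every $T$.*

See Appendix C for the proof. Apart from its explicit form, the last statement reflects the known separation of [10, 12]. The theorem has two consequences for fixed $D$ and large $T$.

First, finite exchangeability is not a small perturbation of infinite exchangeability. There is a $T$-exchangeable model that beats every infinitely exchangeable model by $T\log2-O(\log T)$ on some i.i.d. task.

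Second, coherence on long sequences costs accuracy on short ones. A model whose worst-case loss at length $T$ is $O(\log T)$ can be exchangeable only up to a length polynomial in $T$. Linear loss is forced once the window is exponential in $T$, and not before.

## 6 Inference by forward generation

Although the model of Theorem 1 need not have a posterior, its generated continuations retain two useful properties of posterior draws. They cover exactly the answers that remain possible, and they concentrate near the truth.

**Proposition 5.** *Let $\hat p$ be the model of Theorem 1, and let $1\le s<n\le N$. Draw $X_{1:n}$ i.i.d. from any distribution, label the first $s$ by some $h\in\mathcal H$, and generate $\hat Y_{s+1:n}$ from $\hat p$.*

*(a) Each continuation that makes the whole sequence realizable has conditional probability at least $1/M$. All others have probability zero.*

*(b) For $\delta\in(0,1)$, with probability at least $1-\delta$,*
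$$\frac1n\#\{i>s:\hat Y_i\ne h(X_i)\}\le\frac{\log(M/\delta)}{s}.$$

*Proof.* The prompt has probability in $[1/M,1]$, which gives (a).

For (b), call $y_{1:n}$ bad if it differs from $h$ in more than $\varepsilon n$ places, where $\varepsilon=\log(M/\delta)/s$. Given $X_{1:n}$, the probability of generating a bad labeling is at most
$$M\sum_{y\text{ bad}}\hat p(y\mid X_{1:n})\,\mathbf 1\{y_i=h(X_i)\text{ for all }i\le s\}.$$
Both $\hat p$ and the law of $X_{1:n}$ are permutation invariant. The expectation is therefore unchanged if $\{1,\dots,s\}$ is replaced by a uniformly random $s$-subset. Such a subset misses all errors of a bad labeling with probability at most $e^{-\varepsilon s}=\delta/M$. ∎

## 7 Discussion

Under infinite exchangeability, specifying predictions and specifying a prior are two descriptions of one model. Under finite exchangeability, specifying predictions is strictly more powerful, and its reach is exactly online learnability.

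Three restrictions delimit these conclusions.

- Exchangeability is required conditionally on the covariates, and performance is uniform over covariate distributions. The lower bounds do not cover a single known distribution, or joint models that also learn the covariate law.
- The general construction is not claimed to be efficient or to be implementable by a small transformer. Section 3.1 gives one efficient instance.
- The latent labels are finite. Corollary 2 permits arbitrary observations on top of them, but we do not characterize general real-valued regression classes. Whether sequential fat-shattering dimensions do so remains open here.

## References

[1] N. Ye and H. Namkoong. Exchangeable sequence models quantify uncertainty over latent concepts. arXiv:2408.03307.

[2] D. Mittal, A. Li, T.-C. Yen, D. Guetta and H. Namkoong. Architectural and inferential inductive biases for exchangeable sequence modeling. arXiv:2503.01215.

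[3] S. Fortini and S. Petrone. Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.

[4] E. Fong, C. Holmes and S. Walker. Martingale posterior distributions. *JRSS B*, 2023.

[5] R. Young. On the conditioning consistency gap in conditional neural processes. arXiv:2604.19312.

[6] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.

[7] G. Kerns and G. Székely. De Finetti's theorem for abstract finite exchangeable sequences. *J. Theoret. Probab.*, 2006.

[8] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.

[9] S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.*, 2011.

[10] N. Alon, S. Moran, H. Schefler and A. Yehudayoff. A unified characterization of private learnability via graph theory. arXiv:2304.03996.

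[11] A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of pure private learners. *JMLR*, 2019.

[12] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.

[13] R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.

[14] Z. Liu, I. Attias and D. Roy. Sequential probability assignment with contexts. arXiv:2410.03849.

[15] S. Bhaskar. Thicket density. *J. Symbolic Logic*, 2021.

[16] S. Shelah. *Classification Theory*. North-Holland, second edition, 1990.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[18] B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.

[19] A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.

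## Appendix A: Proof of Theorem 1

Until the last step, assume that $\mathcal X$ is finite. Identify functions with their graphs, so that they are datasets too. Write $[\alpha]=\{g\in\mathcal Y^{\mathcal X}:\alpha\subseteq g\}$ for the cylinder of $\alpha$, and abbreviate $\mathrm{rk}_k$ to $\mathrm{rk}$.

### Levels and anchors

Define the *level* $\rho(\alpha)$ as follows. If $\alpha$ has a non-realizable subset of size at most $L$, set $\rho(\alpha)=-1$. Otherwise, $\rho(\alpha)$ is the least $j\in\{0,\dots,m\}$ for which some $A\subseteq\alpha$ satisfies
$$|A|\le(m-j)k\quad\text{and}\quad\mathrm{rk}(\mathcal H_A)\le j.\tag{2}$$
The choice $j=m$, $A=\emptyset$ always qualifies.

Two facts follow from the definition. Adding pairs cannot raise the level. Also, every dataset has a subset of size at most $L$ with the same level.

For $0\le j\le m$, a *$j$-anchor* is a pair $(A,g)$ with $g\in\mathcal Y^{\mathcal X}$, $A\subseteq g$ and $|A|\le L$, such that every dataset $\beta$ satisfies
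$$A\subseteq\beta\ \text{ and }\ \beta\not\subseteq g\quad\Longrightarrow\quad\rho(\beta)\le j-1.\tag{3}$$

**Lemma 6.** *If $\rho(\alpha)=j\ge0$, then $[\alpha]$ is a disjoint union of at most $K^{k-1}$ cylinders $[\beta]$. Each has $\beta\supseteq\alpha$ and $|\beta|\le|\alpha|+k-1$, and $\beta\supseteq A$ for some $j$-anchor $(A,g)$.*

*Proof.* Take $A_0\subseteq\alpha$ satisfying (2). Call a dataset $A$ *ambiguous* if some covariate $x$ outside it has two labels $y$ with $\mathrm{rk}(\mathcal H_{A\cup\{(x,y)\}})\ge j$. Grow a tree from $A_0$ by giving each ambiguous node $A$ the $K$ children $A\cup\{(x,y)\}$, for one such $x$.

Suppose a node at depth $k-1$ were ambiguous. Its path from the root would contain $k$ ambiguous nodes. Each of the first $k-1$ has a child of rank at least $j$ off the path, and the last has two children of rank at least $j$. These are the branches of a comb of length $k$, so $\mathrm{rk}(\mathcal H_{A_0})\ge j+1$, contradicting (2). Hence the tree has depth at most $k-1$ and at most $K^{k-1}$ leaves.

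Let $A$ be a leaf, so $|A|\le(m-j+1)k-1$. Extend $A$ to a function $g$ as follows. At each new covariate, choose the unique label that keeps the rank at least $j$, or any label if there is none.

If $\beta\supseteq A$ contains $(x,y)$ with $y\ne g(x)$, then $A'=A\cup\{(x,y)\}$ satisfies
$$|A'|\le(m-j+1)k\le L,\qquad \mathrm{rk}(\mathcal H_{A'})\le j-1 .$$
For $j\ge1$, this is (2) at level $j-1$. For $j=0$, it says that $A'$ is not realizable. In both cases (3) holds, so $(A,g)$ is a $j$-anchor.

Finally, take $\beta=\alpha\cup A$ for each leaf $A$ compatible with $\alpha$. ∎

**Lemma 7.** *Let $(A,g)$ be a $j$-anchor, with $A\subseteq\beta\subseteq g$ and $\gamma\subseteq g$. Then $[\beta]\setminus[\gamma]$ is a disjoint union of at most $(K-1)|\gamma|$ cylinders $[\eta]$, each with $\rho(\eta)\le j-1$ and $|\eta|\le|\beta|+|\gamma|$.*

*Proof.* Order the pairs of $\gamma$. Classify each function in $[\beta]\setminus[\gamma]$ by the first pair that it contradicts and by its label there. Each nonempty part is a cylinder $[\eta]$ with $\eta\supseteq\beta$ and $|\eta|\le|\beta|+|\gamma|$. Since $\eta$ contradicts $g$, (3) applies. ∎

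### The signed prior

For $-1\le j\le m$, define the size budgets
$$w_j=N+(m-j)(L+k),\qquad W=w_{-1}\le(m+3)L .$$
Set $u_{-1}=0$, and for $0\le j\le m$ set
$$\lambda_j=1+(K-1)(W-L)u_{j-1},\qquad u_j=K^{k-1}\big(1+KWu_{j-1}\big).$$
The $u_j$ are increasing, and $u_m=K^{k-1}\sum_{i=0}^m(K^kW)^i\le M$.

Let $g$ be a function of level $j\ge0$. Lemma 6 with $\alpha=g$ gives a $j$-anchor $(A,g')$ with $A\subseteq g$, and (3) forces $g'=g$. Fix one such set and call it the certificate $A_g$. By (3), every other function in $[A_g]$ has level below $j$.

We may therefore define a signed measure $\mu$ on $\mathcal Y^{\mathcal X}$ by induction on the level. Set $\mu(g)=0$ if $\rho(g)=-1$, and otherwise set
$$\mu(g)=\lambda_{\rho(g)}-\sum_{g'\in[A_g]\setminus\{g\}}\mu(g').$$
This ensures that
$$\mu[A_g]=\lambda_{\rho(g)}\quad\text{whenever }\rho(g)\ge0.\tag{4}$$

### Positivity on short datasets

**Lemma 8.** *Let $-1\le j\le m$. If $\rho(\alpha)\le j$ and $|\alpha|\le w_j$, then*
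$$\mathbf 1\{\alpha\text{ is realizable}\}\le\mu[\alpha]\le u_j .$$

*Proof.* We induct on $j$. If $j=-1$, then $\alpha$ is not realizable, and every function in $[\alpha]$ has level $-1$. Thus $\mu[\alpha]=0$.

Let $j\ge0$. If $\rho(\alpha)<j$, the induction hypothesis applies, so assume $\rho(\alpha)=j$. The lower bound passes from the pieces of a partition into cylinders to their union, because a concept in the union lies in one of the pieces. It therefore suffices to prove, for each piece $\beta$ from Lemma 6, that
$$\mathbf 1\{\beta\text{ is realizable}\}\le\mu[\beta]\le1+KWu_{j-1}.\tag{5}$$

Let $(A,g)$ be the $j$-anchor with $A\subseteq\beta$. Note that
$$|\beta|+L\le w_{j-1}\le W.\tag{6}$$
There are three cases.

*Case 1: $\beta\not\subseteq g$.* By (3), $\rho(\beta)\le j-1$. The induction hypothesis gives (5).

In the other two cases $\beta\subseteq g$, and so $\rho(g)\le j$.

*Case 2: $\beta\subseteq g$ and $\rho(g)\le j-1$.* Choose $\gamma\subseteq g$ with $|\gamma|\le L$ and $\rho(\gamma)\le j-1$. Split $[\beta]$ into $[\beta\cup\gamma]$ and $[\beta]\setminus[\gamma]$, and apply Lemma 7 to the second part. This gives at most $1+(K-1)L\le KW$ cylinders. All have level at most $j-1$, and by (6) all have size at most $w_{j-1}$. The induction hypothesis gives (5).

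*Case 3: $\beta\subseteq g$ and $\rho(g)=j$.* By (4),
$$\mu[\beta]=\lambda_j+\mu\big([\beta]\setminus[A_g]\big)-\mu\big([A_g]\setminus[\beta]\big).$$
Apply Lemma 7 to the first difference with the anchor $(A,g)$, and to the second with the anchor $(A_g,g)$. By (6), the induction hypothesis covers all resulting cylinders. Hence
$$0\le\mu\big([\beta]\setminus[A_g]\big)\le(K-1)Lu_{j-1},$$
$$0\le\mu\big([A_g]\setminus[\beta]\big)\le(K-1)(W-L)u_{j-1}.$$
The definition of $\lambda_j$ now gives $1\le\mu[\beta]\le1+(K-1)Wu_{j-1}$, which implies (5). ∎

### The sequence model

Lemma 8 with $j=m$ covers all datasets of size at most $w_m=N$. In particular, $1\le\mu[\emptyset]\le M$. For $|\alpha|\le N$, put $Q(\alpha)=\mu[\alpha]/\mu[\emptyset]$.

If $\alpha$ is realizable, then $Q(\alpha)\ge1/M$. If it is not, then $\rho(\alpha)=-1$ because $N\le L$, and so $Q(\alpha)=0$. Additivity of $\mu$ gives
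$$Q(\emptyset)=1,\qquad Q(\alpha)=\sum_yQ(\alpha\cup\{(x,y)\})\tag{7}$$
whenever $|\alpha|<N$ and $x$ is a new covariate. In particular, $Q$ takes values in $[0,1]$.

If $\mathcal X$ is infinite, apply the construction to the restrictions of $\mathcal H$ to increasing finite sets that exhaust $\mathcal X$. Their ranks are at most $m$. A diagonal subsequence of the resulting functions $Q$ converges at every dataset of size at most $N$, and the limit retains all the properties above.

Finally, let $\hat p(y_{1:t}\mid x_{1:t})$ be $Q(\{(x_i,y_i):i\le t\})$, or zero if some covariate receives two different labels. By (7), ratios of successive joint probabilities are one-step distributions. Use uniform predictions after null histories and beyond the window. Within the window the joint probability depends only on the set of pairs, so the model is $N$-exchangeable. ∎

## Appendix B: Lower bounds in Theorem 3

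We use one elementary fact. Let a deterministic procedure choose covariates adaptively, observe their labels, and eventually stop. Under any sequence model, the probabilities of its distinct complete transcripts sum to at most one. By Jensen's inequality,
$$\text{the average loss over any }S\text{ distinct transcripts is at least }\log S.\tag{8}$$

### Infinite Littlestone dimension

For every $n$ there is a binary tree of depth $n$ with a covariate at each internal node, distinct labels on its two outgoing edges, and all root-to-leaf paths realizable. Taking $n=T$ in (8) gives $R^{\rm free}_T\ge T\log2$.

For the i.i.d. bound, choose a uniformly random path and a concept realizing it. Draw $T$ depths independently and uniformly, and take the covariates of the path at those depths. Given the path, this is an i.i.d. sample.

Keep one example from each sampled depth, and sort them by depth. By (1), this cannot increase the loss of an $N$-exchangeable model. Condition on the depths and on the part of the path above a retained node. This determines its covariate and all earlier retained pairs, while its label is still uniform on two values. Each retained example therefore costs at least $\log2$ in expectation. Thus
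$$R^{\rm iid}_{T,N}\ge n\big(1-(1-1/n)^T\big)\log2,$$
which tends to $T\log2$ as $n\to\infty$.

### Finite Littlestone dimension

We may assume $r\ge1$. For every $k$ we have $\mathrm{rk}_k(\mathcal H)\ge r$. Hence there is a nested system of combs of length $k$ with $r$ stages. Each branch at one stage selects a comb for the next, and the union of any $r$ successive branches is realizable.

**Unrestricted models.** If $T<r$, the claimed bound is not positive. Otherwise take $k=\lfloor T/r\rfloor$. Walking through the system produces $(k+1)^r\ge((T+1)/r)^r$ realizable transcripts of length at most $T$. Extending a transcript to length $T$ cannot lower its loss. So (8) gives the bound on $R^{\rm free}_T$.

**Exchangeable models.** Now let $k$ be large. Choose tooth indices $J_1,\dots,J_r$ independently and uniformly from $\{1,\dots,k\}$, and let $h_J$ realize the corresponding teeth.

To draw covariate $t$, choose a stage $c_t\in\{1,\dots,r\}$ and an index $I_t\in\{1,\dots,k\}$ uniformly and independently. Return covariate number $\min\{I_t,J_{c_t}\}$ of the comb that $J$ selects at stage $c_t$. Given $J$, the covariates are i.i.d.

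Let $n_c=\#\{t:c_t=c\}$ and $B_c=\{J_c\}\cup\{I_t:c_t=c\}$. Let $E$ be the event that $|B_c|=n_c+1$ for all $c$. Given $c_{1:T}$, it has probability at least $1-(T+1)^2/k$. Condition on $c_{1:T}$, on $E$ and on the sets $B_c$. By symmetry, $J$ is then uniform on $B_1\times\dots\times B_r$.

Consider the following procedure at each stage $c$.

1. Query the covariates indexed by $B_c\setminus\{\max B_c\}$ in increasing order, stopping at the first label that leaves the spine.
2. Declare $J_c$ to be that index, or $\max B_c$ if no label leaves the spine.
3. Move to the comb selected by that tooth.

Under $h_J$, this procedure recovers $J$. Different values of $J$ therefore give different transcripts.

Up to order, the transcript is a subsequence of the sample. Indeed, every queried index below $J_c$ equals some $I_t$ with $c_t=c$. The index $J_c$ is queried only if some such $I_t$ exceeds it, and that draw returned covariate number $J_c$.

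By (1) and (8), the conditional expected loss is at least $\sum_c\log(n_c+1)$. Since $n_c$ is binomial with parameters $T$ and $1/r$,
$$\mathbb E\log(n_c+1)\ge-\log\mathbb E\frac1{n_c+1}\ge\log\frac{T+1}{r}.$$
The loss is nonnegative off $E$. Letting $k\to\infty$ completes the proof. ∎

## Appendix C: Proof of Theorem 4

**Upper bound.** Any $D$ distinct points on the graph determine the polynomial. Following the label $1$ down a tree whose paths are all realizable therefore shows that $\mathcal H_D$ has Littlestone dimension at most $D$. Theorem 1 with $k=1$ and $m=D$ gives $M=2(2(D+3)N)^D\le N^{2D}$. Uniform guessing gives the bound $T\log2$.

**Lower bound.** Let $q\ge2$ be a power of two with $q^2\le N$, so that $\mathbb F_q\subset\overline{\mathbb F}_2$. Applied to a list of all points of $\mathbb F_q^2$, an $N$-exchangeable model defines a probability distribution $\pi$ on functions $g:\mathbb F_q^2\to\{0,1\}$. Deleting repetitions and marginalizing shows that any sample of $T$ labeled points from $\mathbb F_q^2$ has probability at most $\pi\{g:g\text{ agrees with the sample}\}$, provided its labels come from a single concept.

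Choose $f$ uniformly among polynomials of degree less than $D$ over $\mathbb F_q$. Let $P_f$ put half its mass uniformly on the graph of $f$ in $\mathbb F_q^2$, and half uniformly on the rest of $\mathbb F_q^2$. For fixed $g$, let $\bar g$ be its average over $\mathbb F_q^2$, and put
$$Z=\frac1q\sum_{a\in\mathbb F_q}g(a,f(a))-\bar g .$$
The probability that $g$ labels a draw from $P_f$ correctly is
$$\frac12+\frac{q}{2(q-1)}Z\le\frac12+|Z|.$$

The values $f(a)$ are uniform and $D$-wise independent. For $b=\lfloor D/2\rfloor$, the moment $\mathbb EZ^{2b}$ is therefore the same as if they were fully independent. In that case, Hoeffding's inequality gives the tail bound $2e^{-2qt^2}$. Integrating it yields
$$\mathbb EZ^{2b}\le\frac{2\,b!}{(2q)^b}\le\Big(\frac bq\Big)^b .$$

By Markov's inequality, for every $\delta>0$, the probability that $g$ agrees with all $T$ examples is at most $(\tfrac12+\delta)^T+(b/(q\delta^2))^b$. Averaging over $\pi$ and applying Jensen's inequality gives
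$$R^{\rm iid}_{T,N}\ge-\log\Big[\big(\tfrac12+\delta\big)^T+\Big(\frac{b}{q\delta^2}\Big)^b\Big].\tag{9}$$

If $N=\infty$, let $q\to\infty$ and then $\delta\to0$ to obtain $T\log2$.

If $N$ is finite, take $\delta=1/4$ and the largest admissible $q$, which exceeds $\sqrt N/2$. Then $b/(q\delta^2)\le16D/\sqrt N\le N^{-1/4}$, and $b\ge D/3$. The bracket in (9) is at most $(3/4)^T+N^{-D/12}$, which gives the stated bound. ∎
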